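\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\cov}{\mathcal{H}}
\newcommand{\prd}{\mathcal{P}}
\newcommand{\PLTL}{\mathrm{PLTL}[\mathtt{C}]}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\eff}{\mathit{effect}}
\newcommand{\code}{\mathit{code}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\until}{\mathbin{\mathtt{U}}}
\newcommand{\since}{\mathbin{\mathtt{S}}}
\newcommand{\nxt}{\mathtt{X}}
\newcommand{\always}{\mathtt{G}}
\newcommand{\event}{\mathtt{F}}
\newcommand{\fat}{\mathsf{at}}
\newcommand{\fstart}{\mathsf{start}}
\newcommand{\fend}{\mathsf{end}}
\newcommand{\fchain}{\mathsf{chain}}
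\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\np}{\textsc{NP}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\nexp}{\textsc{NExpTime}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{Beyond Flatness: The Complexity of Past LTL with Counter Constraints
over Every Fixed Vector Addition System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model-checking LTL with past-time operators and linear constraints on counters
is \np-complete for flat counter systems and undecidable for vector addition
systems with states (VASS). We determine what lies in between, system by
system. Fix any VASS and an initial configuration, and consider the problem of
deciding whether some infinite run satisfies a given formula whose atoms are
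transitions and linear constraints. We prove that this problem is in \ptime\ or
is complete for one of \np, \pspace, \nexp, $\Sigma^0_1$ and $\Sigma^1_1$, and
that an algorithm tells which case applies. Hence the problem is in \nexp\
whenever it is decidable. Unless \np\ equals \pspace, it is in \np\ exactly
when the infinite runs are those of a flat VASS. The proof also gives
\nexp-completeness, with the system as part of the input, for counter systems
with linear guards in which the cycles of each strongly connected component
have collinear effects.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\paragraph{Counter systems and flatness}
A counter system is a finite control graph whose transitions test and translate
a vector of natural numbers. Two counters already make verification
undecidable~\cite{Minsky}. A widely used remedy is \emph{flatness}, which
forbids nested cycles. Systems that are not flat are then explored through
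their flat unfoldings~\cite{LerouxSutre,DFGD}. Demri, Dhar and
Sangnier~\cite{DDS} proved that model-checking flat counter systems is
\np-complete for $\PLTL$, the extension of LTL with past-time operators and
linear constraints on counters. Later work kept flatness and enlarged either
the logic~\cite{DDS13,DDS18} or the class of updates~\cite{IosifSangnier}.

\paragraph{Towards the limits of flatness}
These results show that flatness is sufficient. They leave open whether it is
necessary, and what is lost without it. For finite Kripke structures, Kuhtz and
Finkbeiner~\cite{KF} gave the answer: two cycles in one strongly connected
component are the source of \pspace-hardness. With counters, several decidable
cases are known, such as LTL over one-counter automata~\cite{GHOW}, one-counter
automata with parameterized tests~\cite{BQS} and reversal-bounded
runs~\cite{BersaniDemri}. For VASS, LTL is decidable if it only observes
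transitions and undecidable if it can test counters, see~\cite{Esparza}.
However, the undecidability proof builds its own VASS and says nothing about
the one we may wish to verify.

We therefore ask how hard it is to check a \emph{given} system against $\PLTL$.
No algorithm can answer this for systems with guards, since a hard subsystem
can be hidden behind a Minsky machine. But guards can always be moved into the
formula. What remains of the system is a VASS with an initial configuration,
which we call a \emph{net}. For a fixed net $\net$, let $\MC(\net)$ be the
problem of deciding whether some infinite run of $\net$ satisfies a given
formula. Formulae may name the transitions of $\net$. The closest results we
know are the decidability of trace boundedness, a semantic form of
flatness~\cite{CFS}, and lower bounds for reachability in particular fixed
VASS~\cite{DHR}. We are not aware of an earlier characterization of the nets
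for which $\MC(\net)$ is decidable.

\paragraph{Our contributions}
We divide all nets into six \emph{types}. According to the type, $\MC(\net)$ is
in \ptime\ or is complete for \np, \pspace, \nexp, $\Sigma^0_1$ or
$\Sigma^1_1$, and the type is computable (Theorem~\ref{thm-main}). All six
types occur with two counters, and the lower bounds need no past-time operator.
So although nets have reachability problems of enormous complexity, no net has
a model-checking problem that is decidable and outside \nexp.

The classification also delimits the method of flat unfoldings
(Corollary~\ref{cor-flat}). Unless $\np=\pspace$, the bound of~\cite{DDS} holds
for a net only if its infinite runs are those of a flat VASS. Moreover,
ultimately periodic runs suffice as witnesses for all formulae exactly when the
net is not of the hardest type. The frontier of decidability is the same for
CTL$^\star$ (Corollary~\ref{cor-ctl}). Finally, we obtain \nexp-completeness,
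with the system in the input, for counter systems whose cycles have collinear
effects within each component (Theorem~\ref{thm-uniform}). This class contains
the flat systems and the one-counter automata.

The main tool is a pair of polyhedral cones attached to each component of a
coverability graph. One cone describes the directions in which the counters can
\emph{move}, and the other describes where they can \emph{be}. The first cone
alone does not determine the complexity: two linearly independent cycles may
give a \pspace-complete problem or an undecidable one, depending on the
position of the two cones. When the position is favourable, we rearrange runs
into path schemas of exponential length and conclude with small solutions of
linear systems, as in~\cite{DDS}. Otherwise, we simulate a Minsky machine by a
monotone walk in a plane. A table in Section~\ref{sec-conclusion} summarizes
the results.

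\section{Counter Systems, Nets and their LTL Dialect}
\label{sec-definitions}

Integers are written in binary and $\|\cdot\|$ is the maximum norm. A quantity
is \emph{exponential} if it is at most $2^{p(n)}$ for a polynomial $p$, where
$n$ is the size of the input. When a net is fixed, polynomials and constants
may depend on it.

\subsection{Counter Systems}

A \emph{constraint} has the form $\vec a\cdot\vec x\sim b$ with
$\vec a\in\Zed^d$, $b\in\Zed$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We also use
rational coefficients, clearing denominators silently. A \emph{counter system}
$\sys$ with $d\ge1$ counters has a finite set $Q$ of states and a finite set of
transitions $\delta=\langle q,g,\vec u,q'\rangle$. The guard $g$ is a Boolean
combination of constraints and $\vec u\in\Zed^d$ is the update. Configurations
belong to $Q\times\Nat^d$. The transition $\delta$ leads from
$\langle q,\vec x\rangle$ to $\langle q',\vec x+\vec u\rangle$ if $\vec x$
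satisfies $g$ and $\vec x+\vec u\ge\vec 0$. A \emph{run} is a finite or
infinite sequence of such steps. A \emph{VASS} is a counter system whose guards
are all true. A \emph{net} is a VASS with an initial configuration $c_0$, and
its runs start at $c_0$ unless stated otherwise.

A \emph{path} is a path of the control graph, regardless of counter values. Its
\emph{effect} is the sum of its updates. A \emph{simple cycle} is a nonempty
closed path without repeated states, taken up to rotation. A \emph{component}
is a strongly connected component of the control graph. The system is
\emph{flat} if each component has at most one simple cycle.

A \emph{path schema} is an expression
$\alpha_0\beta_1^+\alpha_1\cdots\beta_k^+\alpha_k$ such that
$\alpha_0\beta_1\alpha_1\cdots\beta_k\alpha_k$ is a path and each \emph{loop}
$\beta_j$ is a nonempty closed path. The length of the schema is the length of
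that path. A finite path \emph{respects} the schema if it belongs to its
language. A \emph{lasso} is an infinite run whose sequence of transitions has
the form $\rho\tau^\omega$.

\subsection{Past LTL with Linear Constraints}

The formulae of $\PLTL$ are given by
\[
\phi ::= \delta \mid \vec a\cdot\vec x\sim b \mid \neg\phi \mid \phi\wedge\phi
\mid \nxt\phi \mid \phi\until\phi \mid \nxt^{-1}\phi \mid \phi\since\phi .
\]
At a position of an infinite run, a constraint is evaluated on the current
counter values, and $\delta$ holds if it is the next transition taken. The
temporal operators and the abbreviations $\event$ and $\always$ have their
usual meaning. A run satisfies $\phi$ if $\phi$ holds at position~$0$. A
\emph{future formula} contains neither $\nxt^{-1}$ nor $\since$. We write
$\mathit{td}(\phi)$ for the nesting depth of temporal operators.

In~\cite{DDS}, the atoms are labels of states. A label is a disjunction of
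transitions, so our upper bounds hold for any labelling. Conversely,
transitions become labels once each state announces the next transition, and
this change preserves flatness. Our lower bounds do use the ability to name
transitions.

For a fixed net $\net$, the problem $\MC(\net)$ is the following.
\begin{description}
\itemsep 0cm
\item[Input:] A formula $\phi$ of $\PLTL$.
\item[Output:] Does some infinite run of $\net$ satisfy $\phi$?
\end{description}
Guards $g_\delta$ can be imposed by the conjunct
$\always\bigwedge_\delta(\delta\Rightarrow g_\delta)$. Thus $\MC(\net)$ is also
the model-checking problem for all the counter systems that have the graph, the
updates and the initial configuration of $\net$. In the model-checking problem
for a \emph{class} of counter systems, the system and the initial configuration
belong to the input too.

\begin{theorem}[\cite{DDS}]
\label{thm-dds}
(I) Model-checking $\PLTL$ over the class of flat counter systems is
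\np-complete.
(II) Let $\phi$ be a propositional Past LTL formula, $w_1,u$ finite words and
$w_2$ an infinite word. If $M,M'\ge 2\,\mathit{td}(\phi)+5$, then $w_1u^Mw_2$
satisfies $\phi$ iff $w_1u^{M'}w_2$ does.
\end{theorem}

We also use the following standard facts. The relative interior of a convex set
$A$ is written $\ri A$.
\begin{description}
\itemsep 0cm
\item[(F1)] A propositional Past LTL formula has an equivalent B\"uchi
automaton with exponentially many states, whose states and transitions can be
recognized in polynomial space~\cite{SistlaClarke,LPZ}. It can be evaluated on
a word $uv^\omega$ in polynomial time~\cite{LMS}.
\item[(F2)] Consider a system of linear inequalities in $k$ variables, with
integer coefficients of absolute value at most $M$. If it has an integer
solution, it has one of norm at most $((k+1)M)^{k+2}$
\cite[Theorem~17.1]{Schrijver}. For fixed $k$, one can decide solvability and
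find a solution in polynomial time~\cite{Lenstra}.
\item[(F3)] A nonnegative integer combination of vectors of $\Zed^d$ of norm at
most $D$ is such a combination of at most $2d\log_2(4dD)$ of them~\cite{ES}.
\item[(F4)] Let $A,B$ be polyhedral cones. Then $\ri A$ consists of the
combinations of the generators of $A$ in which all coefficients are positive,
and $\ri(A+B)=\ri A+\ri B$. If $\ri A$ meets $\ri B$, then
$\ri(A\cap B)=\ri A\cap\ri B$~\cite[Section~6]{Rockafellar}. A set within
bounded distance of both $A$ and $B$ is within bounded distance of
$A\cap B$~\cite{Hoffman}.
\end{description}

\section{Fundamental Structures: Components and their Cones}
\label{sec-cones}

In this section we fix a net $\net$, unfold it into a finite graph and define
its type.

\subsection{A Coverability Graph}

An \emph{$\omega$-configuration} is an element $m$ of
$Q\times(\Nat\cup\{\omega\})^d$, and $\Omega(m)$ is the set of its coordinates
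equal to $\omega$. Transitions are fired with the rule $\omega+z=\omega$. We
write $m\le m'$ if the states are equal and the vectors are ordered
componentwise.

We use a variant of the construction of Karp and Miller~\cite{KM}. The root is
labelled by $c_0$, and a node counts among its own ancestors. For each node $s$
and each transition $\delta$ that leads from the label of $s$ to some $m'$, we
add one edge labelled by $\delta$.
\begin{enumerate}
\itemsep 0cm
\item If an ancestor of $s$ is labelled by $m'$, the edge returns to that
ancestor.
\item Otherwise the edge leads to a new child $s'$. Suppose that some ancestor
of $s$ has a label $m''\le m'$ with $\Omega(m'')=\Omega(m')$, and take the
closest one. Then $\sigma(s')$ is the word read in the tree from that ancestor
to $s'$, and the label of $s'$ is $m'$ with $\omega$ in the coordinates where
$m''$ is smaller than $m'$. If there is no such ancestor, $\sigma(s')$ is empty
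and the label of $s'$ is $m'$.
\end{enumerate}
On an infinite branch the set of $\omega$-coordinates would stabilize, and
Dickson's lemma would then force one more acceleration. So the result is a
finite graph $\cov$, which we also regard as a VASS.

We write $\Omega(s)$ for the set of $\omega$-coordinates of the label of $s$.
An \emph{instance} of $s$ is a vector of $\Nat^d$ that agrees with the label
outside $\Omega(s)$. We identify it with the configuration of $\net$ that has
the state of the label. It is \emph{$B$-large} if its entries in $\Omega(s)$
are at least $B$. Every run of $\net$ follows a unique path from the root of
$\cov$, and its configurations are instances of the nodes on that path.

A \emph{circuit at $s$} is a word of transitions that leads from the label of
$s$ to itself. Its effect vanishes outside $\Omega(s)$, and it can be fired
from every sufficiently large instance of $s$. Since $\Omega$ never shrinks
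along an edge, every closed path of $\cov$ at $s$ spells a circuit at $s$.

A node, or its component, is \emph{live} if some nonempty closed path with
effect $\ge\vec 0$ can be reached from it in $\cov$.

\begin{lemma}
\label{lem-live}
(I) Infinite runs of $\net$ visit only live nodes.
(II) For every $B$, every node has a reachable $B$-large instance.
(III) Every sufficiently large instance of a live node is the start of an
infinite run.
\end{lemma}

\begin{proof}
For (I), apply Dickson's lemma to the visits to a node that is visited
infinitely often. Now take an edge from $s$ to $s'$ labelled by $\delta$. From
every sufficiently large instance of $s$ we can reach a $B$-large instance of
$s'$: fire $\delta$ and, if the edge created $s'$, fire $\sigma(s')^B$. By
induction the same holds for the two ends of any path. This gives (II). It also
gives (III), because a circuit with nonnegative effect can be repeated forever
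once it can be fired.
\end{proof}

\subsection{The Cycle Cone and the Position Cone}

Each edge of $\cov$ is a tree edge or returns to an ancestor. Hence each
component $X$ has a topmost node $r_X$, and the only edge entering $X$ is the
tree edge into $r_X$. The component $X'$ from which this edge comes is the
\emph{parent} of $X$. The set $\Omega(s)$ is the same for all $s\in X$, and we
call it $\Omega_X$. The word $\sigma_X=\sigma(r_X)$ is a circuit at $r_X$ whose
effect is positive on $\Omega_X\setminus\Omega_{X'}$.

\begin{definition}
The \emph{cycle cone} $C_X\subseteq\Real^d$ is the cone generated by
$\eff(\sigma_X)$ and the effects of the simple cycles of $X$. The
\emph{position cone} $K_X$ is $\{\vec 0\}$ for the component of the root, and
otherwise
\[
K_X=(K_{X'}+C_X)\cap\Real_{\ge0}^d .
\]
\end{definition}

Both cones are rational and polyhedral, and their elements vanish outside
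$\Omega_X$. Items (III) and (IV) below say that $K_X$ describes the large
reachable vectors exactly, up to closure.

\begin{lemma}
\label{lem-cones}
Let $X$ be a component.
\begin{description}
\itemsep 0cm
\item[(I)] Every rational point of $\ri C_X$ has a positive integer multiple
that is the effect of a circuit at $r_X$.
\item[(II)] The points of $\ri K_X$ are positive on $\Omega_X$. If $X$ has a
parent $X'$, then $\spn K_X=\spn K_{X'}+\spn C_X$ and
$\ri K_X\subseteq\ri K_{X'}+\ri C_X$.
\item[(III)] The vectors that runs of $\net$ take at nodes of $X$ are within
bounded distance of $K_X$.
\item[(IV)] Every rational point of $\ri K_X$ has a positive integer multiple
$\vec p$ such that, for some $\vec b$, all vectors $\vec b+n\vec p$ with
$n\in\Nat$ are reachable instances of $r_X$.
\end{description}
\end{lemma}

\begin{proof}
Put $\vec e=\eff(\sigma_X)$.

(I) By (F4), a multiple of the point is a combination, with positive integer
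coefficients, of $\vec e$ and of the effects of all the simple cycles of $X$.
These cycles cover the edges of $X$. By Euler's theorem they can be merged,
with their multiplicities, into one closed path at $r_X$. It remains to append
copies of $\sigma_X$.

The other items are proved by induction on the tree of components. For the
component of the root we have $\Omega_X=\emptyset$ and they are trivial.

(II) If $\vec p'\in\ri K_{X'}$ and $\varepsilon>0$ is small, then
$\vec p'+\varepsilon\vec e$ is positive on $\Omega_X$. Thus $K_{X'}+C_X$ meets
the open positive orthant $O$ of $\Real^{\Omega_X}$, and so does its relative
interior. By (F4), $\ri K_X=(\ri K_{X'}+\ri C_X)\cap O$. This set is nonempty
and open in the span of $K_{X'}+C_X$.

(III) The effect of a path of $X$ is a sum of effects of simple cycles plus a
bounded vector. So the vectors in question are within bounded distance of
$K_{X'}+C_X$. They are also nonnegative, and (F4) applies.

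(IV) Write the point as $\vec p=\vec p'+\vec c$ with $\vec p'\in\ri K_{X'}$ and
$\vec c\in\ri C_X$. Both can be chosen rational, as the cones are rational.
Take a rational $\varepsilon>0$ so small that $\vec p'+\varepsilon\vec e$ is
positive on $\Omega_X$ and $\vec c-\varepsilon\vec e\in\ri C_X$. Multiply
$\vec p,\vec p',\vec c$ and $\varepsilon$ by a suitable positive integer. Then
$\varepsilon$ is an integer, $\vec c-\varepsilon\vec e$ is the effect of a
circuit $\tau$ at $r_X$, and for some $\vec b'$ all vectors $\vec b'+n\vec p'$
are reachable instances of $r_{X'}$. Let $\theta$ be the word read in the tree
from $r_{X'}$ to $r_X$. We claim that
$\theta\,\sigma_X^{\varepsilon n}\,\tau^n$ can be fired from $\vec b'+n\vec p'$
for all large $n$.

The word $\theta\sigma_X^{\varepsilon n}$ can be fired from the label of
$r_{X'}$, so only the counters in $\Omega_{X'}$ could block it. Along this word
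the vector stays within a distance independent of $n$ of the segment from
$n\vec p'$ to $n(\vec p'+\varepsilon\vec e)$. Both $\vec p'$ and
$\vec p'+\varepsilon\vec e$ are positive on $\Omega_{X'}$, so the word can be
fired, and it ends in an instance of $r_X$. Similarly, only the counters in
$\Omega_X$ could block $\tau^n$. Along $\tau^n$ the vector stays near the
segment from $n(\vec p'+\varepsilon\vec e)$ to $n\vec p$, whose ends are
positive on $\Omega_X$. This proves the claim, say for $n\ge n_0$. The run ends
in $\vec b'+\eff(\theta)+n\vec p$, so
$\vec b=\vec b'+\eff(\theta)+n_0\vec p$ is as required.
\end{proof}

We call a family $\vec b+n\vec p$ as in (IV) a \emph{ray} of $X$. It remains a
ray if $\vec p$ is replaced by a positive integer multiple, or $\vec b$ by a
later member. In particular $\vec b$ can be taken as large as we wish.

\subsection{The Six Types}

\begin{definition}
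\label{def-types}
The \emph{type} of $\net$ is given by the first condition below that holds.
\begin{description}
\itemsep 0cm
\item[Expanding:] some node of $\cov$ has two closed paths whose effects are
nonnegative and linearly independent.
\item[Wild:] some live component $X$ has $\dim C_X\ge2$, and either
$\dim K_X\ge3$ or $\ri K_X$ meets $C_X\cup-C_X$.
\item[Oscillating:] for some live component $X$, the cone $C_X$ is a whole line
and $\dim K_X\ge2$.
\item[Branching:] some live component has two distinct simple cycles.
\item[Wide:] some live component $X$ has $\dim K_X\ge2$.
\item[Thin:] none of the above.
\end{description}
\end{definition}

\begin{lemma}
\label{lem-computable}
The type of a net is computable.
\end{lemma}

\begin{proof}
By Parikh's theorem, the nonnegative effects of the nonempty closed paths at a
node form an effectively semilinear set. We can test it for emptiness and
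compute its span. This determines the live nodes and decides the first
condition. The other conditions are questions about a finite graph and
explicitly given rational polyhedral cones.
\end{proof}

Here is a family of examples. For a finite set $U\subseteq\Zed^2$, the net
$\net_U$ has states $q_1,q_2,q_3$ and starts at $\langle q_1,(0,0)\rangle$. It
has a self-loop with update $(1,0)$ on $q_1$ and a self-loop on $q_2$ for each
update in $U$. It also has transitions $q_1\to q_2$, $q_2\to q_3$ and
$q_3\to q_3$ with update $(0,0)$. Figure~\ref{fig-summary} lists a set $U$ for
each type. In all but the thin example, a node labelled
$\langle q_2,(\omega,\omega)\rangle$ forms a live component $X$ such that $C_X$
is generated by $U$ and $K_X=\Real_{\ge0}^2$. For $U=\{(-1,1),(-1,2)\}$, the
set $C_X\cup-C_X$ misses the open quadrant, and the net is only branching. For
$U=\{(-1,1),(0,-1)\}$, we have $(1,1)\in-C_X$, and the net is wild.

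\section{Lower Bounds}
\label{sec-lower}

All the formulae built in this section are future formulae.

\subsection{Writing Words with Two Circuits}

Let $s$ be a node. The formula $\fat$ states that the current configuration is
an instance of $s$. A nonempty circuit at $s$ is \emph{prime} if none of its
proper nonempty prefixes is a circuit at $s$. The primes form a prefix code,
and every circuit is a product of primes. When a product of primes is fired
from an instance of $s$, the formula $\fat$ holds exactly at the boundaries of
the factors. Permuting the primes of a circuit gives a circuit with the same
effect. We use such permutations to carry information.

Let $\Sigma=\Sigma_0\uplus\Sigma_1$ be a finite alphabet with an end marker
$\$\in\Sigma_0$, and let $\vec u,\vec v\in\Zed^d$. A \emph{trace} is a word
$w_0w_1\cdots$ over $\Sigma$ with a vector $\vec x_i\in\Zed^d$ at each
position, such that $\vec x_{i+1}-\vec x_i$ is $\vec u$ if $w_i\in\Sigma_0$ and
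$\vec v$ if $w_i\in\Sigma_1$. A finite trace has $\$$ at its last position and
nowhere else, and an infinite trace has no $\$$. Future formulae whose atoms
are letters and constraints are interpreted on traces as expected.

\begin{lemma}
\label{lem-coding}
Let $\alpha,\beta$ be circuits at a live node $s$ with
$\alpha\beta\ne\beta\alpha$. Let $N\ge|\Sigma|+2$,
$\vec u=N\cdot\eff(\alpha^2\beta)$ and $\vec v=N\cdot\eff(\alpha\beta^2)$. From
$\Sigma$ and $N$ one can compute a number $B$ and a polynomial-time translation
$\psi\mapsto\psi^{\mathrm{fin}}$ of future formulae with the following
properties.
\begin{enumerate}
\itemsep 0cm
\item If an infinite run of $\net$ satisfies $\psi^{\mathrm{fin}}$, then some
finite trace satisfies $\psi$.
\item Suppose that a finite trace satisfies $\psi$, that its vectors are
$B$-large instances of $s$ and that $\vec x_0$ is reachable. Then an infinite
run of $\net$ satisfies $\psi^{\mathrm{fin}}$.
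\end{enumerate}
The same holds for infinite traces, with a translation
$\psi\mapsto\psi^{\mathrm{inf}}$.
\end{lemma}

\begin{proof}
Since $\alpha$ and $\beta$ do not commute, $\alpha\beta$ contains two distinct
primes $\gamma_0$ and $\gamma_1$. Each occurs at least $N$ times in
$(\alpha^2\beta)^N$ and in $(\alpha\beta^2)^N$. Identify $\Sigma$ with
$\{1,\dots,|\Sigma|\}$. For a letter $j$, take the first of these circuits if
$j\in\Sigma_0$ and the second one otherwise, and permute its primes into
\[
\code(j)=\gamma_0^{e_j}\,\gamma_1^{\,j}\,\gamma_0\,\gamma_1\,\rho_j ,
\]
where $e_j\ge2$ and the prime $\gamma_0$ does not occur in $\rho_j$. Let
$\langle j\rangle$ state that $\fat$ holds and that the next transitions spell
$\code(j)$.

Suppose that a run fires a product of codes from an instance of $s$. We claim
that, up to the start of the last factor, $\langle j\rangle$ holds exactly at
the starts of the factors $\code(j)$. No code ends with $\gamma_0$. So two
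consecutive primes $\gamma_0$ lie in the initial block $\gamma_0^{e_{j'}}$ of
some factor $\code(j')$. If $\langle j\rangle$ holds there, the next block of
primes $\gamma_1$ gives $j=j'$. The exponent $e_j$ then shows that we are at
the start of the factor.

Put $\fstart=\bigvee_j\langle j\rangle$, $\fend=\langle\$\rangle$ and
$\fchain=\bigwedge_j(\langle j\rangle\Rightarrow\nxt^{|\code(j)|}\fstart)$. Let
$\psi^*$ be obtained by replacing each letter $j$ by $\langle j\rangle$,
keeping constraints and Boolean connectives, and setting
\begin{align*}
(\nxt\chi)^*&=\neg\fend\wedge\nxt(\neg\fstart\until(\fstart\wedge\chi^*)),\\
(\chi_1\until\chi_2)^*&=(\fstart\Rightarrow(\chi_1^*\wedge\neg\fend))\until
(\fstart\wedge\chi_2^*).
\end{align*}
Finally, let
\begin{align*}
\psi^{\mathrm{fin}}&=\event(\fstart\wedge(\fchain\until\fend)\wedge\psi^*),\\
\psi^{\mathrm{inf}}&=\event(\fstart\wedge\always(\fchain\wedge\neg\fend)
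\wedge\psi^*).
\end{align*}
By the claim, the first two conjuncts say that the run now fires the codes of
the letters of a finite, respectively infinite, trace. The vectors of this
trace are those at the starts of the codes. By induction on $\psi$, the formula
$\psi^*$ holds at the start of a code iff $\psi$ holds at the corresponding
position of the trace. This proves (1). For (2), choose $B$ so that every code
can be fired from every $B$-large instance of $s$ and ends in an instance to
which Lemma~\ref{lem-live}(III) applies.
\end{proof}

Commuting words are powers of a common word. Hence the lemma applies whenever
the effects of $\alpha$ and $\beta$ are linearly independent, or are nonzero
and opposite.

\subsection{The Decidable Types}

\begin{proposition}
\label{prop-pspace-hard}
If $\net$ is branching, then $\MC(\net)$ is \pspace-hard.
\end{proposition}

\begin{proof}
Some live node $s$ has two outgoing edges in its component. They carry
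different transitions, so they extend to two circuits at $s$ that do not
commute. By Lemma~\ref{lem-live}(II), the word of any finite trace can be
equipped with vectors that are $B$-large instances of $s$, the first one being
reachable. So Lemma~\ref{lem-coding} reduces LTL satisfiability on finite words
to $\MC(\net)$. That problem is \pspace-hard over a suitable fixed alphabet, by
the usual description of the computations of a fixed space-bounded Turing
machine~\cite{SistlaClarke}.
\end{proof}

The next two proofs use the same coordinates. Let $X$ be a component with
$\dim K_X\ge2$, let $\vec u\ne\vec 0$ be the effect of a circuit at $r_X$, and
let $B\in\Nat$. By Lemma~\ref{lem-cones}, there is a ray $\vec b+n\vec p$ of
$X$ such that $\vec p$ and $\vec u$ are linearly independent,
$\vec p+2\vec u\ge\vec 0$, and both $\vec b$ and $\vec b+\vec u$ are $B$-large.
Then
\begin{equation}
\label{eq-large}
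\vec b+n\vec p+k\vec u\ \text{ is a $B$-large instance of $r_X$ for }
0\le k\le2n+1 .
\end{equation}
We choose rational affine forms $\nu$ and $\kappa$ that take the values $n$ and
$k$ at the point $\vec b+n\vec p+k\vec u$. We write $P_t$ for the $t$th prime
number. A number $n$ represents the valuation in which variable $t$ is true iff
$P_t$ divides $n$. This encoding is also used for parametric one-counter
automata in~\cite{GHOW}.

\begin{proposition}
\label{prop-np-hard}
If $\net$ is wide, then $\MC(\net)$ is \np-hard.
\end{proposition}

\begin{proof}
Take a topmost live component $X$ with $\dim K_X\ge2$. By
Lemma~\ref{lem-cones}(II), $C_X\ne\{\vec 0\}$. So some prime circuit $\tau$ at
$r_X$ has an effect $\vec u\ne\vec 0$. Choose $B$ such that every $B$-large
instance of $r_X$ enables $\tau$ and is the start of an infinite run. Given a
Boolean formula $\Phi$ in $\ell$ variables, let
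$\phi=\event\,\Phi(\theta_1,\dots,\theta_\ell)$, where
\[
\theta_t=\neg(\fat\wedge\kappa=\nu)\until(\fat\wedge\nu=P_t\,\kappa).
\]
If a run satisfies $\phi$, then $\Phi$ is satisfiable. Conversely, let $n\ge1$
represent a valuation that satisfies $\Phi$. By~\eqref{eq-large}, some infinite
run reaches $\vec b+n\vec p$ and then fires $\tau^n$. At the start of $\tau^n$,
the formula $\theta_t$ holds iff $n=P_tk$ for some $k\in\{0,\dots,n\}$. So this
run satisfies $\phi$.
\end{proof}

\begin{proposition}
\label{prop-nexp-hard}
If $\net$ is oscillating, then $\MC(\net)$ is \nexp-hard.
\end{proposition}

\begin{proof}
We reduce from Succinct 3-SAT, in which a circuit describes a nonempty list of
at most $2^\ell$ clauses over at most $2^\ell$ variables~\cite{PY}. Consider a
Turing machine equipped with a counter $k\in\{0,\dots,n\}$, initially $0$. It
can increment and decrement $k$ and test $k=0$ and $k=n$. For each clause and
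each variable $t$ in it, the machine computes $P_t$, which has $O(\ell)$ bits.
It moves the counter from $0$ to $n$, counting modulo $P_t$, and then back to
$0$. It accepts if the valuation represented by $n$ satisfies all the clauses.
This fixed machine works in polynomial space. It accepts for some $n$ iff the
instance is satisfiable.

Let $X$ be a component as in Definition~\ref{def-types}. By
Lemma~\ref{lem-cones}(I), there are circuits at $r_X$ with opposite nonzero
effects. So Lemma~\ref{lem-coding} applies with $\vec v=-\vec u$. We write a
computation as a sequence of blocks of equal polynomial length, one block for
each step. A block first lists the symbols of the current machine
configuration. Each symbol is written twice, by a letter of $\Sigma_0$ and then
by a letter of $\Sigma_1$. The block ends with two letters from
$\Sigma_0\Sigma_0$, $\Sigma_1\Sigma_1$ or $\Sigma_0\Sigma_1$, according as the
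step increments $k$, decrements it or leaves it unchanged. If $\kappa=0$
initially, then $\kappa=2k$ at the start of each block, while $\nu$ is
constant. As in~\cite{SistlaClarke}, a formula $\psi$ of polynomial size states
that the blocks form an accepting computation. It requires $\kappa=0$ initially
and reads the two tests as $\kappa=0$ and $\kappa=2\nu$ at the starts of
blocks.

If a finite trace satisfies $\psi$, then the second test succeeds at least
once. So $\nu$ is a natural number $n$ and the machine accepts for this $n$.
Conversely, an accepting computation for $n$ gives a trace from
$\vec b+n\vec p$ along which $0\le\kappa\le2n+1$. We conclude
by~\eqref{eq-large} and Lemma~\ref{lem-coding}.
\end{proof}

\subsection{The Undecidable Types}

\begin{proposition}
\label{prop-undecidable}
$\MC(\net)$ is $\Sigma^0_1$-hard if $\net$ is wild, and $\Sigma^1_1$-hard if
$\net$ is expanding.
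\end{proposition}

\begin{proof}
For nondeterministic two-counter machines started with empty counters, the
existence of a halting computation is $\Sigma^0_1$-hard~\cite{Minsky}. The
existence of a computation that visits a given instruction infinitely often is
$\Sigma^1_1$-hard~\cite{AlurHenzinger}.

We first simulate such a machine by a finite automaton that walks in $\Nat^2$.
Each step increments one of the coordinates $i$ and $j$, and the automaton can
test whether $i=j$ and whether $j=2i$. In the spirit of Minsky's multiplicative
encoding, the counter values $y,z$ are represented by any point $(R,R)$ with
$R=2^y3^z7^t$. The automaton first walks from $(0,0)$ to $(1,1)$. From $(R,R)$
it proceeds as follows.
\begin{enumerate}
\itemsep 0cm
\item It increments $j$ until $j=2i$. This takes $R$ steps, so it learns $R$
modulo $6$, and hence which counters are zero.
\item It chooses an enabled instruction and a fraction $f/g$. The fraction is
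$2/1$ or $3/1$ for an increment, $7/2$ or $7/3$ for a decrement, and $7/1$
otherwise. In all cases $f\ge2g$ and $g$ divides $R$.
\item It repeats a group of $f-g$ increments of $i$ and $f-2g$ increments of
$j$, until $i=j$ at the end of a group. Each group decreases $j-i$ by $g$. So
there are $R/g$ groups, and the walk reaches $(fR/g,fR/g)$.
\end{enumerate}
Let $\Sigma_0$ consist of $\$$ and the transitions of the automaton that
increment $i$, and let $\Sigma_1$ consist of those that increment $j$. Being a
walk of the automaton is a condition on the first position and on pairs of
consecutive positions. Suppose that $i$ and $j$ are given as affine forms in
the counters, which change along a trace as its letters prescribe. Then future
formulae can describe the halting walks and the recurrent walks. They can
equally describe the halting walks written in reverse order, when the forms
decrease instead. By Lemma~\ref{lem-coding}(1), the resulting reductions are
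sound. It remains to choose the circuits and the forms so that
Lemma~\ref{lem-coding}(2) applies to every walk. There are three situations.

\emph{(a) A live node $s$ has circuits $\alpha,\beta$ with nonnegative
independent effects.} Then $\vec u,\vec v$ are nonnegative and independent.
Find a reachable $B$-large instance $\vec b$ of $s$, and represent $(i,j)$ by
$\vec b+i\vec u+j\vec v$. All these vectors are $B$-large, so every finite or
infinite walk is realized. This proves the statement for expanding nets.

Now let $\net$ be wild, with $X$ as in Definition~\ref{def-types}.

\emph{(b) $\dim K_X\ge3$.} By Lemma~\ref{lem-cones}(I), there are circuits
$\alpha,\beta$ at $r_X$ with independent effects. Take a ray $\vec b+n\vec p$
with $\vec p$ outside their span. Choose forms that take the values $i$ and $j$
at $\vec b+n\vec p+i\vec u+j\vec v$, for every $n$. As $\vec p$ is positive on
$\Omega_X$, a finite walk is realized from $\vec b+n\vec p$ once $n$ is large.

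Otherwise $C_X$ and $K_X$ span the same plane, by Lemma~\ref{lem-cones}(II). If
$\ri K_X$ meets $C_X$, then $\ri K_X\cap\ri C_X$ is nonempty and open in this
plane. It contains two independent rational points, and we are in
situation~(a). One case remains.

\emph{(c) $\dim K_X=2$ and $\ri K_X$ meets $-C_X$.} In the same way we find
circuits $\alpha,\beta$ at $r_X$ with independent effects in $-\ri K_X$. Take a
ray $\vec b+n\vec p$ in which $\vec p$ is a multiple of $-\eff(\alpha\beta)$.
Choose $N$ so that $-(\vec u+\vec v)=-3N\cdot\eff(\alpha\beta)$ is an integer
multiple of $\vec p$, and then take $\vec b$ to be $B$-large. Represent $(i,j)$
by $\vec b-i\vec u-j\vec v$, which is $B$-large. A halting walk ends at a point
$(R,R)$, and $\vec b-R(\vec u+\vec v)$ belongs to the ray. So the reversed walk
is realized by a trace from this reachable vector to $\vec b$.
\end{proof}

\section{From Runs to Path Schemas}
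\label{sec-schemas}

Let $\sys$ be a counter system with an initial configuration and let $\phi$ be
a formula. The \emph{walls} are the pairs $(\vec a,b)$ that occur in the
constraints of $\sys$ and $\phi$ or in the constraints $x_i\ge0$. The
\emph{sign vector} of $\vec x\in\Zed^d$ maps each wall $(\vec a,b)$ to
$\sgn(\vec a\cdot\vec x-b)$. By (F1), there is a B\"uchi automaton for $\phi$
that reads pairs $(\delta,\eta)$ of a transition and a sign vector.

The \emph{product} $\prd$ is a counter system whose states pair a state of
$\sys$ with a state of this automaton. Suppose that $\eta$ entails the guard of
$\delta$ and $\vec x\ge\vec 0$. Then each move of the automaton on
$(\delta,\eta)$ gives a transition of $\prd$, which has the update of $\delta$
and whose guard states that the sign vector is $\eta$. The product has
exponential size. Some infinite run of $\sys$ satisfies $\phi$ iff $\prd$ has
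an accepting run from an initial configuration.

\subsection{Lassos}

A \emph{witness} is a finite run $\rho\tau$ of $\prd$ from an initial
configuration such that $\tau$ is a nonempty closed path at an accepting state
and
\begin{equation}
\label{eq-valid}
\sgn(\vec a\cdot\eff(\tau))\in\{0,\eta(\vec a,b)\}
\end{equation}
for every wall $(\vec a,b)$ and every guard $\eta$ in $\tau$. This is the
analogue of the validity condition of~\cite{DDS}. It ensures that every further
copy of $\tau$ meets the same sign vectors, so that $\rho\tau^\omega$ is an
accepting run.

\begin{lemma}
\label{lem-lasso}
Suppose that no state of $\sys$ has two closed paths with nonnegative linearly
independent effects. If $\prd$ has an accepting run from an initial
configuration, then it has a witness.
\end{lemma}

\begin{proof}
Let $\vec x_0,\vec x_1,\dots$ be the vectors of the run. If some configuration
occurs infinitely often, take two occurrences with an accepting state between
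them. The closed path between them has effect $\vec 0$, and a rotation of it
serves as $\tau$.

Otherwise $\|\vec x_t\|$ tends to infinity. Let $q$ be a state of $\prd$ that
is visited infinitely often. By Dickson's lemma, the run contains a closed path
at $q$ with a nonzero effect $\vec u_q\ge\vec 0$. The vectors at $q$ lie on
finitely many lines parallel to $\vec u_q$. Indeed, otherwise we could apply
Dickson's lemma to a sequence of visits on pairwise distinct lines, and obtain
a closed path at $q$ with a nonnegative effect independent of $\vec u_q$.

So all the vectors $\vec x_t$ lie on finitely many lines. Steps are bounded,
and nonparallel lines diverge. Hence there is a nonzero $\vec u\ge\vec 0$ such
that eventually $\vec x_t=\vec y_t+z_t\vec u$, where $\vec y_t$ ranges over a
finite set. As $\vec x_t\ge\vec 0$, the real numbers $z_t$ tend to $+\infty$.
For large $t$ we therefore have
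$\sgn(\vec a\cdot\vec x_t-b)=\sgn(\vec a\cdot\vec u)$ for every wall with
$\vec a\cdot\vec u\ne0$. Take two late visits $t<t'$ to the same accepting
state with $\vec y_t=\vec y_{t'}$ and $z_t<z_{t'}$. The effect of the path
$\tau$ between them is a positive multiple of $\vec u$, so~\eqref{eq-valid}
holds.
\end{proof}

\subsection{Components of Dimension One}

A \emph{substitute} for a finite run of $\prd$ is a run with the same first and
last configurations that uses only transitions of the given run. We build
substitutes by rearranging cycles, at first without regard to guards. Item (II)
below is a variant of a classical lemma on one-counter automata~\cite{VP}.

\begin{lemma}
\label{lem-rearrange}
Let $\pi$ be a path in a graph with $N$ nodes whose edges have weights in
$\Zed^d$ of norm at most $M\ge1$. There is a path with the same ends and the
same weight that uses only edges of $\pi$ and respects a schema
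\begin{description}
\itemsep 0cm
\item[(I)] with $k\le2d\log_2(4dNM)$ loops and of length at most $N^2+kN$.
\end{description}
If $d=1$, there is also such a path that respects a schema
\begin{description}
\itemsep 0cm
\item[(II)] of length at most $5N^2M$ with at most one loop, whose weight is
nonzero.
\end{description}
\end{lemma}

\begin{proof}
Cut $\pi$ at the first visit to each node, and remove simple cycles from each
piece as long as possible. This leaves a path of length less than $N^2$ that
visits all the nodes of $\pi$. Any number of copies of the removed cycles can
be inserted into it. Their weights have norm at most $D=NM$, so (I) follows
from (F3).

For (II), we may assume by symmetry that the total weight of the removed cycles
is nonnegative. Discard nonempty families of cycles of total weight zero as
long as there is one. If no cycle remains, we are done. Otherwise the total
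weight is positive. List cycles one by one, taking a positive one when the
current sum is at most $0$ and a negative one otherwise, until no negative
cycle is left. The successive sums are distinct and lie in $(-D,D]$, so fewer
than $2D$ cycles are listed.

The unlisted cycles are positive. If there is one, call it $\beta$ and let
$w\le D$ be its weight. Among any $w$ unlisted cycles other than copies of
$\beta$, some nonempty family has a total weight divisible by $w$. We exchange
that family for copies of $\beta$, and repeat. In the end, we have copies of
$\beta$ and fewer than $3D$ other cycles. The schema has length at most
$N^2+3DN+N\le5N^2M$.
\end{proof}

\begin{lemma}
\label{lem-one}
Let $X$ be a component of $\sys$ in which the effects of all simple cycles lie
on one line through the origin. Every finite run of $\prd$ that stays in $X$
has a substitute respecting a schema of exponential length.
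\end{lemma}

\begin{proof}
Let $\vec v$ be an integer vector of exponential norm that spans such a line
and whose entries have greatest common divisor $1$. Fix a state of $X$, and let
$\vec o_q$ be the effect of a shortest path from it to $q\in X$. Consider a
transition from $q$ to $q'$ in $X$ with update $\vec u$. The vector
$\vec o_q+\vec u-\vec o_{q'}$ is the difference of the effects of two closed
paths. So it equals $w\vec v$ for an integer $w$, which we call the weight of
the transition. Along any path in $X$ from the first configuration of the run,
the vector at a state $q$ is
\[
\vec y+\vec o_q+z\vec v ,
\]
where $\vec y$ is fixed and the \emph{level} $z$ is the weight accumulated so
far.

For each $q\in X$ and each wall with $\vec a\cdot\vec v\ne0$, the equation
$\vec a\cdot(\vec y+\vec o_q+z\vec v)=b$ has one real solution $z$. We call
these polynomially many solutions \emph{thresholds}. On an interval of levels
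without thresholds, the sign vector depends only on the state.

Let $N$ be the number of states of $\prd$, let $M\ge1$ bound the absolute
values of the weights, and put $L=5N^2M^2$. A configuration is \emph{deep} if
its level is at distance more than $L$ from every threshold, and \emph{shallow}
otherwise. After deleting factors, we may assume that the run repeats no
configuration. A configuration is determined by its state and its level, so the
run has only exponentially many shallow configurations.

Consider a maximal stretch of deep configurations. A step changes the level by
at most $L$, so the stretch crosses no threshold. Replace it by the path of
Lemma~\ref{lem-rearrange}(II). Every level on that path is within distance $L$
of the interval between its first and last levels. So the new path stays in the
same interval without thresholds as the stretch. Each of its transitions was
enabled somewhere in the stretch, and is therefore enabled wherever it now
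occurs. The result is a run. It consists of exponentially many steps that touch
a shallow configuration and exponentially many rearranged stretches.
\end{proof}

\subsection{The Remaining Components of a Net}

For a fixed net, we take for $\sys$ the restriction of $\cov$ to its live
nodes. An atom $\delta$ holds on the edges labelled by $\delta$. By
Lemma~\ref{lem-live}(I), this VASS has the same infinite runs as the net. If
the root is not live, there are none and the problem is trivial.

\begin{lemma}
\label{lem-net}
Let $\net$ be a fixed net that is neither expanding nor wild. Consider a finite
factor of a run of $\prd$ from an initial configuration, and suppose that it
stays in one component $X$ of $\cov$. It has a substitute respecting a schema
of exponential length. If $\net$ is not oscillating, the schema can be chosen
with polynomially many loops.
\end{lemma}

\begin{proof}
\emph{Case 1: $C_X$ is a line.} Apply Lemma~\ref{lem-one} with a vector
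$\vec v$ that spans $C_X$. If $\net$ is not oscillating, then $K_X$ spans the
same line. By Lemma~\ref{lem-cones}(III), each vector of the factor has the
form $\vec x=t\vec v+\vec e$ with $\|\vec e\|$ bounded by a constant. If
$\vec x$ is shallow, then $|\vec a\cdot\vec x-b|$ is exponential for some wall
with $|\vec a\cdot\vec v|\ge1$. Hence $|t|$ and $\|\vec x\|$ are exponential.
So a deep stretch between two shallow configurations has exponential weight,
and its loop is taken only exponentially often. We unroll these loops, and at
most two loops remain.

For the other cases, call a linear form $\vec a$ \emph{monotone} if it is
nonnegative on $C_X$ or nonpositive on $C_X$. In the first case let
$\pi_{\vec a}(s)$ be the least value of $\vec a$ on the effects of the paths of
$X$ from $s$, and otherwise let it be the greatest value. It is attained on a
path without cycles, so $|\pi_{\vec a}(s)|=O(\|\vec a\|)$. The quantity
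\[
\hat{\vec a}(s,\vec x)=\vec a\cdot\vec x+\pi_{\vec a}(s)
\]
varies monotonically along every path of $X$. Indeed, in the first case an edge
from $s$ to $s'$ with update $\vec u$ satisfies
$\pi_{\vec a}(s)\le\vec a\cdot\vec u+\pi_{\vec a}(s')$, and the second case is
symmetric.

The \emph{phase} of $(s,\vec x)\in X\times\Zed^d$ is the family of the signs of
$\hat{\vec a}(s,\vec x)-b-\pi_{\vec a}(s')$, for all $s'\in X$ and all walls
$(\vec a,b)$ with $\vec a$ monotone. Phases play the role of the term maps
of~\cite{DDS}. They have three properties.
\begin{itemize}
\itemsep 0cm
\item The phase and the node determine the signs at the monotone walls (take
$s'=s$).
\item Each sign in the phase changes at most twice along a path. So the factor
consists of polynomially many stretches of constant phase, separated by single
steps.
\item Any path of $X$ between the two end configurations of a stretch keeps the
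same phase throughout.
\end{itemize}

\emph{Case 2: $C_X$ is $\{\vec 0\}$ or a half-line.} All forms are monotone.
Replace each stretch by the path of Lemma~\ref{lem-rearrange}(I), with updates
as weights. At each node, the new path has the sign vector that the stretch had
at that node. So it is a run, and the bounds follow.

\emph{Case 3: $\dim C_X\ge2$.} Since $\net$ is neither expanding nor wild,
$C_X$ and $K_X$ span the same plane $W$, and $\ri K_X$ misses $C_X\cup-C_X$.
The cone $K_X$ lies in the nonnegative orthant, so it is generated by two
independent integer vectors $\vec k_1,\vec k_2$. Write
\[
\vec x=(\vec h_1\cdot\vec x)\,\vec k_1+(\vec h_2\cdot\vec x)\,\vec k_2
+\vec x^\perp ,
\]
where $\vec x^\perp$ is orthogonal to $W$.

Suppose that $\vec a$ is not monotone. Then its kernel meets $W$ in a line
through a nonzero point of $\ri C_X$. If this line contained a nonzero point of
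$K_X$, then $K_X$ would meet $\ri C_X\cup-\ri C_X$. The latter set is open in
$W$, so $\ri K_X$ would meet it too, which is excluded. Therefore
$\vec a\cdot\vec k_1$ and $\vec a\cdot\vec k_2$ are nonzero and have the same
sign. In particular, $\vec h_1$ and $\vec h_2$ are monotone.

There is a constant $c$ such that
\begin{equation}
\label{eq-near}
\vec h_1\cdot\vec x\ge-c,\qquad\vec h_2\cdot\vec x\ge-c,\qquad
\|\vec x^\perp\|\le c
\end{equation}
along every path of $X$ between two configurations of the factor. For the
configurations of the factor, this is Lemma~\ref{lem-cones}(III). It extends to
the paths between them, with a larger $c$, because $\hat{\vec h}_1$ and
$\hat{\vec h}_2$ vary monotonically and because cycles do not change
$\vec x^\perp$.

Let $(\vec a,b)$ be a wall with $\vec a$ not monotone. The numbers
$\vec a\cdot\vec k_1$ and $\vec a\cdot\vec k_2$ are integers, say both at
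least~$1$. If~\eqref{eq-near} holds and $\hat{\vec h}_i>L$ for some $i$, then
$\vec a\cdot\vec x\ge L-O(\|\vec a\|)$. We can therefore fix an exponential $L$
for which these two conditions determine the signs at all the walls that are
not monotone.

Add the signs of $\hat{\vec h}_1-L$ and $\hat{\vec h}_2-L$ to the phase. The
three properties remain true. If $\hat{\vec h}_i>L$ on a stretch for some $i$,
we replace the stretch as in Case~2. Otherwise, by~\eqref{eq-near}, its vectors
have norm $O(L)$. Deleting the factors between repeated configurations then
leaves a run of exponential length, which needs no loop.
\end{proof}

\section{Model-checking $\PLTL$ over Nets}
\label{sec-main}

We now turn the schemas of Section~\ref{sec-schemas} into algorithms.

\begin{proposition}
\label{prop-upper}
If $\net$ is not expanding, then $\MC(\net)$ is in $\Sigma^0_1$. If moreover
$\net$ is not wild, then $\MC(\net)$ is in \nexp. If moreover $\net$ is not
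oscillating, then $\MC(\net)$ is in \pspace.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-lasso}, the answer is positive iff $\prd$ has a witness.
Witnesses can be enumerated, which proves the first statement.

Suppose that $\net$ is not wild either, and let $\rho\tau$ be a witness. Keep
the first transition of $\tau$ and the transitions that change component. Apply
Lemma~\ref{lem-net} to each of the remaining pieces. The new $\tau$ is
nonempty, has the same effect and contains no new transition. So we obtain a
witness in which $\rho$ and $\tau$ respect schemas of exponential length.

For two given schemas, the iteration numbers of the loops that yield a witness
are the integer solutions of a linear system, constructed as in~\cite{DDS}. The
system states that each loop is taken at least once and that~\eqref{eq-valid}
holds. It also states that the guards hold outside the loops and in the first
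and last iteration of each loop. This suffices because the guards of $\prd$ are
convex. The system has exponentially many inequalities, and its coefficients
have exponential absolute value. We can thus guess the schemas and, by (F2), a
solution, and verify them in exponential time.

If $\net$ is not oscillating, the system has polynomially many variables. By
(F2), it has a solution of exponential norm. So there is a witness of
exponential length, and its counter values have polynomially many bits. We
guess $\eff(\tau)$, and then guess the witness step by step. For each
transition we check its guard and, within $\tau$, condition~\eqref{eq-valid}.
At the end we check that $\tau$ is closed at an accepting state and has the
guessed effect. By (F1) and Savitch's theorem, this takes polynomial space.
\end{proof}

\begin{proposition}
\label{prop-ptime}
If $\net$ is thin, then $\MC(\net)$ is in \ptime.
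\end{proposition}

\begin{proof}
The live part of $\cov$ is flat. So its infinite paths from the root are
described by a fixed finite set of expressions
\[
\alpha_1\beta_1^{n_1}\cdots\alpha_{k-1}\beta_{k-1}^{n_{k-1}}
\alpha_k\beta_k^\omega \qquad(n_1,\dots,n_{k-1}\in\Nat).
\]
We treat each expression separately. We add the conjunct
$\always(\vec x\ge\vec 0)$ to $\phi$ and evaluate it on paths, with vectors in
$\Zed^d$.

By Lemma~\ref{lem-cones}(II), the effects of all the $\beta_j$ lie in the span
of the position cone of the last component. So $\eff(\beta_j)=e_j\vec v$ for a
fixed vector $\vec v$ and integers $e_j$. Put $z_1=0$ and
$z_{j+1}=z_j+n_je_j$. We say that $\alpha_j$ has level $z_j$ and that the
successive copies of $\beta_j$ have levels $z_j,z_j+e_j,\dots$ At a given place
in $\alpha_j$ or $\beta_j$, the vector is a fixed vector plus the level times
$\vec v$. So each place and each wall give at most one threshold for the level.
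Let $T$ consist of $0$ and of the floors and ceilings of these thresholds. A
\emph{cell} is a singleton of $T$ or a maximal interval of $\Zed\setminus T$.
The truth values of the atoms along $\alpha_j$, or along a copy of $\beta_j$,
depend only on the cell of its level.

Let $J=2\,\mathit{td}(\phi)+5$, let $E$ be the product of the nonzero numbers
$|e_j|$, and let $T'$ be the set of integers within distance $(J+1)E$ of $T$.
The \emph{profile} of $(n_1,\dots,n_{k-1})$ records the numbers $\min(n_j,J)$,
the residues of the $z_j$ modulo $E$, and the comparisons of the $z_j$ with the
elements of $T'$. As $k$ is fixed, there are polynomially many possible
profiles. Each is described by a linear system in a fixed number of integer
variables. By (F2), we find in polynomial time a tuple for every profile that
has one.

We claim that the profile determines, for each cell $I$, the number of copies
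of $\beta_j$ with level in $I$, where finite numbers are truncated at $J$. This
is clear if $e_j=0$. By symmetry, let $e_j>0$, and put $z_{k+1}=\infty$ if
$j=k$. We are counting the integers of $I\cap[z_j,z_{j+1})$ that are congruent
to $z_j$ modulo $e_j$. The profile tells whether this interval is empty or
infinite. Suppose that it is neither. If $z_j$ and $z_{j+1}$ are both in $I$,
the count is $n_j$. Otherwise one end of the interval is an end of $I$. The
profile either gives the other end exactly or shows that the interval contains
at least $JE$ integers. This proves the claim.

The sequence of truth values of the atoms is thus a product of polynomially
many powers of short words, followed by an $\omega$-power. By
Theorem~\ref{thm-dds}(II), the exponents can be truncated at $J$ without
changing the truth of $\phi$. The truncated word has polynomial size and
depends only on the profile. We compute it for each of the chosen tuples and
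evaluate $\phi$ on it by (F1).
\end{proof}

We can now state the classification.

\begin{theorem}
\label{thm-main}
Let $\net$ be a fixed VASS with a fixed initial configuration. The problem
$\MC(\net)$, whose input is a Past LTL formula over the transitions of $\net$
and linear constraints, is
\begin{enumerate}
\itemsep 0cm
\item in \ptime\ if $\net$ is thin,
\item \np-complete if $\net$ is wide,
\item \pspace-complete if $\net$ is branching,
\item \nexp-complete if $\net$ is oscillating,
\item $\Sigma^0_1$-complete if $\net$ is wild,
\item $\Sigma^1_1$-complete if $\net$ is expanding.
\end{enumerate}
The type is computable from $\net$, and the lower bounds hold for future
formulae.
\end{theorem}

\begin{proof}
The lower bounds are Propositions~\ref{prop-pspace-hard}--\ref{prop-undecidable},
and computability is Lemma~\ref{lem-computable}. Item (1) is
Proposition~\ref{prop-ptime}. If $\net$ is wide, the live part of $\cov$ is
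flat and Theorem~\ref{thm-dds}(I) applies. The upper bounds in (3)--(5) are
Proposition~\ref{prop-upper}. Finally, the existence of an accepting run of
$\prd$ is always a $\Sigma^1_1$ statement.
\end{proof}

Say that $\net$ is \emph{essentially flat} if there is a flat net, whose
transitions are labelled by transitions of $\net$ with the same updates, that
has the same initial vector and the same infinite runs up to this labelling.

\begin{corollary}
\label{cor-flat}
Let $\net$ be a net.
\begin{description}
\itemsep 0cm
\item[(I)] If $\MC(\net)$ is decidable, then it is in \nexp.
\item[(II)] Assume $\np\ne\pspace$. Then $\MC(\net)$ is in \np\ iff $\net$ is
essentially flat.
\item[(III)] Every formula satisfied by an infinite run of $\net$ is satisfied
by a lasso of $\net$ iff $\net$ is not expanding.
\end{description}
\end{corollary}

\begin{proof}
Item (I) is immediate. For (II), one direction is Theorem~\ref{thm-dds}(I).
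Conversely, if $\MC(\net)$ is in \np, then $\net$ is thin or wide, so the live
part of $\cov$ is flat. For (III), one direction is Lemma~\ref{lem-lasso}.
Conversely, Theorem~\ref{thm-dds}(I) lets us decide whether a given word
$\rho\tau^\omega$ is a run that satisfies $\phi$. If lassos suffice, then
$\MC(\net)$ is in $\Sigma^0_1$, so it is not $\Sigma^1_1$-hard.
\end{proof}

The frontier of decidability does not move if path quantifiers are allowed.
Here CTL$^\star$ has the future operators, the same atoms as $\PLTL$, and
quantifiers over infinite runs.

\begin{corollary}
\label{cor-ctl}
Model-checking CTL$^\star$ over a fixed net is decidable iff the net is neither
expanding nor wild.
\end{corollary}

\begin{proof}
Undecidability follows from Proposition~\ref{prop-undecidable}. For the
converse, we compute for each state formula and each node of $\cov$ a
Presburger formula that is correct on the vectors that runs take at this node.
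We proceed by induction, and the only nontrivial case is $\mathtt{E}\psi$ at a
live node. By quantifier elimination, the maximal state subformulae of $\psi$
are given by Boolean combinations of constraints and of congruences modulo some
number. Build the product for $\psi$, storing the residues of the counters in
its states, and start it from any reachable configuration at the node. The
proofs of Lemmas~\ref{lem-lasso} and~\ref{lem-net} apply unchanged. They bound
the length of the schemas by a computable number that does not depend on this
configuration. So $\mathtt{E}\psi$ is defined by a finite disjunction of the
linear systems of Proposition~\ref{prop-upper}. In each disjunct, the initial
vector is free and has prescribed residues, and the iteration numbers are
existentially quantified.
\end{proof}

\subsection{The special case of systems of SCC dimension one}

Following~\cite{CGOSZ}, the \emph{SCC dimension} of a counter system is the
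largest dimension of the space spanned by the cycle effects of a single
component. Flat systems and one-counter automata have SCC dimension at most
one. So do systems that set any number of parameters and then run one-counter
automata that compare their counters with linear combinations of these
parameters. The bound below is thus a counterpart, for $\PLTL$ and arbitrary
linear guards, of the \nexp\ bound that Bollig, Quaas and Sangnier~\cite{BQS}
derive from one-counter automata with parameterized tests.

\begin{theorem}
\label{thm-uniform}
Model-checking $\PLTL$ over the class of counter systems of SCC dimension at
most one is \nexp-complete.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-lasso} and~\ref{lem-one} apply, and neither assumes that the
system is fixed. As in the proof of Proposition~\ref{prop-upper}, a positive
instance has a witness that respects two schemas of exponential length. We
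guess them together with a solution of their linear system. For hardness, the
oscillating net $\net_U$ with $U=\{(-1,1),(1,-1)\}$ has SCC dimension one.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

We have determined the complexity of model-checking Past LTL with linear
constraints over every fixed net. Figure~\ref{fig-summary} collects the six
cases. Flatness, the condition studied in~\cite{DDS}, accounts for the first
two rows. Exactly two further decidable levels lie beyond it, and both are
still handled by path schemas and linear systems.

\begin{figure}[ht]
{\footnotesize
\begin{center}
\begin{tabular}{|l||l|l|l|}
\hline
Type & What a live part offers & $\MC(\net)$ & Example $U$\\
\hline\hline
thin & flat, one direction & in \ptime & $(-1,0)$\\ \hline
wide & flat, two directions & \np-complete & $(-1,1)$\\ \hline
branching & a repeatable choice & \pspace-complete & $(-1,1),(-1,2)$\\ \hline
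oscillating & a counter and a parameter & \nexp-complete & $(-1,1),(1,-1)$\\ \hline
wild & large finite grids & $\Sigma^0_1$-complete & $(-1,1),(0,-1)$\\ \hline
expanding & an infinite grid & $\Sigma^1_1$-complete & $(-1,2),(1,-1)$\\ \hline
\end{tabular}
\end{center}
}
\caption{Summary of Theorem~\ref{thm-main}, with a net $\net_U$ of each type.
The exact conditions are those of Definition~\ref{def-types}.}
\label{fig-summary}
\end{figure}

Several questions remain. We compute the type from a coverability graph, which
can be extremely large, and the constants in our upper bounds for fixed nets
depend on this graph. We do not know whether the type can be computed in
exponential space. Our lower bounds use formulae that see every transition and
every counter, and the classification under partial observation is open.
Finally, one may ask whether the same six cases describe nets with resets or
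transfers, for which our coverability graph is not available.

\end{document}
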